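# The Complexity of Bilevel Optimization under Unbounded Smoothness without Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the oracle complexity of bilevel problems with a nonconvex, unbounded smooth upper level and a strongly convex lower level. The known rates assume a uniform bound on the gradient of the upper-level function in the lower-level variable. That bound fails for a squared loss, and it forces the smoothness in that variable to be bounded after all. We impose it at the starting point only. For an $(L_0,L_1)$-smooth upper level, finding an $\epsilon$-stationary point then takes $\exp(\Theta(1/\epsilon))$ oracle calls. The lower bound holds for all randomized algorithms, with exact derivatives, two upper-level variables and an isotropic quadratic lower level. If the smoothness grows as a higher power of the gradient norm, no finite bound exists. For lower powers we prove bounds that match up to logarithms in four oracle models. Even for a uniformly smooth upper level, the familiar rates $\epsilon^{-2},\epsilon^{-3},\epsilon^{-4},\epsilon^{-6}$ become $\epsilon^{-3},\epsilon^{-5},\epsilon^{-7},\epsilon^{-11}$. One single-loop algorithm, RelBO, attains all these bounds. It recovers the familiar rates without a gradient bound if the upper-level loss is bounded below by a constant, or if the tolerance is relative.

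## 1 Introduction

Meta-learning, hyperparameter optimization and data hypercleaning are commonly modeled by the bilevel problem
$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y), \tag{1}
$$
where $f$ is nonconvex and $g$ is strongly convex in $y$. The goal is an $\epsilon$-stationary point, meaning $\|\nabla\Phi(x)\|\le\epsilon$.

Losses of recurrent networks are not uniformly smooth. They are better described by relaxed smoothness, $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ [26]. In single-level optimization this relaxation does not change the dependence on $\epsilon$. Hao, Gong and Liu [15, 13] brought it to problem (1) and obtained the rate $\widetilde O(\epsilon^{-4})$. They later reached $\widetilde O(\epsilon^{-3})$ for smooth samples and small lower-level variance [12]. These results suggest that unbounded smoothness is also free in bilevel optimization.

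However, like almost all work since [11], these analyses assume a uniform bound $\|\nabla_yf\|\le l_{f,0}$. This caps the smoothness in $y$ at $L_0+L_1l_{f,0}$. In data hypercleaning, where $y$ is the network and $f$ depends on $y$ alone, no unbounded smoothness remains. This leads to the following question.

**What is the complexity of problem (1) when the upper-level gradient is controlled only at the starting point? Is unbounded smoothness still free?**

We show that it is not, and we compute the cost. Let the smoothness in $y$ grow like $(1+\|\nabla_yf\|)^\alpha$. Our contributions are as follows.

- For relaxed smoothness ($\alpha=1$) we prove an exponential lower bound with $d_x=2$ and $d_y=3$. For $\alpha>1$ the complexity is infinite. The exponential bound also holds for a nonnegative, Lipschitz and smooth $f$ if $g$ is jointly relaxed smooth instead.
- For every $\alpha\in[0,1]$ we give matching upper and lower bounds in four oracle models (Table 1). They also show how much a lower bound on $f$, or a relative tolerance, helps.
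- We design the algorithm RelBO. For a nonnegative relaxed smooth loss of constant initial value, it needs $\widetilde O(\epsilon^{-3})$ calls with smooth samples. It requires no gradient bound, small variance or light tails, and $g$ has to be smooth only near its minimizers.

*Table 1: Calls needed for an $\epsilon$-stationary point with initial gap $1$, up to logarithms. The last four columns are proved here, as both upper and lower bounds.*

| Oracle | Bounded $\nabla_yf$ | $\alpha=0$ | $0<\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|---|---|
| Exact | $\epsilon^{-2}$ [17] | $\epsilon^{-3}$ | $\epsilon^{-2-1/(1-\alpha)}$ | $e^{\Theta(1/\epsilon)}$ | $\infty$ |
| Smooth samples | $\epsilon^{-3}$ [18, 12] | $\epsilon^{-5}$ | $\epsilon^{-3-2/(1-\alpha)}$ | $e^{\Theta(1/\epsilon)}$ | $\infty$ |
| Bounded variance | $\epsilon^{-4}$ [6, 15] | $\epsilon^{-7}$ | $\epsilon^{-4-3/(1-\alpha)}$ | $e^{\Theta(1/\epsilon)}$ | $\infty$ |
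| Noisy gradients only | $\epsilon^{-6}$ [19] | $\epsilon^{-11}$ | $\epsilon^{-6-5/(1-\alpha)}$ | $e^{\Theta(1/\epsilon)}$ | $\infty$ |

## 2 Related Work

**Relaxed Smoothness.** The condition originates in [26]. Chen et al. [7] recover the smooth single-level rates for growth exponents up to $1$, and Li et al. [20] obtain $O(\epsilon^{-2})$ for every exponent below $2$. The latter also prove an exponential lower bound at exponent $2$, but only for gradient descent with a constant step. Liang and Luo [21] give single-level stochastic lower bounds. The closest works to ours are [15, 13, 12], which keep the gradient bound.

**Bilevel Optimization.** Non-asymptotic analysis begins with [11] and was sharpened in [17, 18, 8, 6, 19]. The rate $\epsilon^{-6}$ for noisy gradients was recently proved optimal in the standard class [14, 23, 25]. Some analyses need the gradient bound only on the graph of $y^*$ [6, 15], but still uniformly in $x$. Liu et al. [22] avoid it for deterministic smooth problems by using a lower bound on $f$. Our parameter $B$ quantifies that idea.

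**Lower Bounds.** We build on the zero-chain of Carmon et al. [5], the smoothed progress indicator of Arjevani et al. [2], and hiding by weakly biased signs [1]. Lifting a single-level instance into the lower level is done in [19, 23], and the idea of clipping it there comes from [19]. Hidden paths in the plane go back to [24, 4]. Fazla et al. [10] show that single-level rates degrade when the variance grows with the distance travelled. Our mechanism also exploits distance, but it needs no noise.

## 3 Problem Setup and Preliminaries

Write $z=(x,y)$ and $z^*(x)=(x,y^*(x))$. The symbol $\nabla$ without a subscript differentiates in all variables, and norms are Euclidean or operator norms. Fix $\Lambda\ge1$ and $\alpha\ge0$. The positive constants $c,C$ depend only on $\Lambda$ and $\alpha$ and may change from line to line. The notation $\widetilde O$ also hides logarithms of its argument and of the inverse failure probability.

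Let $\mathcal H_g$ be the matrix that stacks $\nabla^2_{xy}g$ on $\nabla^2_{yy}g$. With all derivatives evaluated at $z^*(x)$, the hypergradient is [11]
$$
\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,v^*(x),\qquad v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf. \tag{2}
$$

**Assumption 3.1.** The function $f$ is $C^2$, and everywhere
$$
\|\nabla\nabla_xf\|\le\Lambda(1+\|\nabla_xf\|),\qquad \|\nabla\nabla_yf\|\le\Lambda(1+\|\nabla_yf\|)^\alpha .
$$

**Remark:** For $\alpha=1$ this is the differential form of the blockwise relaxed smoothness in [15, 12]. The case $\alpha=0$ contains the uniformly smooth functions.

**Assumption 3.2.** The function $g$ is $C^2$ and $\nabla^2_{yy}g\succeq I$. On the tube $\mathcal N=\{(x,y):\|y-y^*(x)\|\le2\}$, the matrix $\mathcal H_g$ has norm at most $\Lambda$ and is $\Lambda$-Lipschitz.

**Remark:** This is weaker than the usual global assumption. Since $\nabla_yg$ vanishes at $z^*(x)$, Grönwall's inequality shows that it also covers lower levels for which $\|\mathcal H_g\|$ and $\|\nabla\mathcal H_g\|$ are $O(1+\|\nabla_yg\|)$.

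**Assumption 3.3.** The starting point satisfies $\|y_0-y^*(x_0)\|\le1$ and $\|\nabla_yf(z^*(x_0))\|\le1$. Moreover, $\Phi(x_0)-\inf\Phi\le\Delta$ and $\Phi(x_0)-\inf f\le B$, where $B\in[1,\infty]$.

**Remark:** The unit constants are normalizations. The setting of [12] puts no lower bound on $f$, which corresponds to $B=\infty$.

**Assumption 3.4.** There are i.i.d. samples $\xi^1,\xi^2,\dots$ and sample functions $F(\cdot;\xi)$ and $G(\cdot;\xi)$. A call specifies a point $z$, a vector $v$ and the index of a new or old sample. It is answered by one of the following oracles $\mathsf O_p$.

- $\mathsf O_1$ (exact) returns $\nabla f$, $\nabla g$ and $\mathcal H_gv$.
- $\mathsf O_3$ (bounded variance) returns $\nabla F$, $\nabla G$ and $\mathcal H_Gv$. Here $\nabla F$, $\nabla G$ and $\mathcal H_G$ are unbiased, with mean squared errors at most $\Lambda^2$ on $\mathcal N$.
- $\mathsf O_2$ (smooth samples) is $\mathsf O_3$ where, almost surely, $F$ satisfies Assumption 3.1 and $G$ satisfies Assumption 3.2 with the tube of $g$.
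- $\mathsf O_5$ (noisy gradients only) returns $\nabla F$ and $\nabla G$, unbiased and with mean squared errors at most $\Lambda^2$ on $\mathcal N$.

**Remark:** The label $p$ is the exponent in Theorem 4.2, and $\mathsf O_2$ corresponds to the model of [12]. Our lower bounds hold even if a call returns the *jets* of $F$ and $G$, that is, their values and all their derivatives at $z$.

For $0\le\tau\le\epsilon$, call $x$ *$(\epsilon,\tau)$-stationary* if
$$
\|\nabla\Phi(x)\|\le\epsilon+\tau\|\nabla_yf(z^*(x))\| .
$$
The case $\tau=0$ is the usual notion. In general, the condition says that a perturbation of the Jacobian $\nabla y^*(x)$ of norm at most $\tau$ makes $x$ an $\epsilon$-stationary point. It is analogous to the scaled KKT conditions discussed in [3].

Let $\mathsf N_p$ be the least number of calls to $\mathsf O_p$ with which some randomized algorithm returns such a point with probability at least $1/2$, on every instance of every dimension.

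## 4 Algorithm and Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** In single-level relaxed smooth optimization, high curvature comes with a large gradient, so a short step still makes progress. In (2), large partial gradients can cancel. Hence $\Phi$ may have an enormous Hessian where its gradient is tiny. Lower-level errors and Hessian noise are multiplied by the same large factor. The relevant scales are
$$
\omega(x)=1+\|\nabla_yf(z^*(x))\|,\qquad \bar\omega(x)=\omega(x)+\|\nabla\Phi(x)\| .
$$
They can change exponentially during a run, so we control every error relative to them.

**Algorithm Design.** As in [8], we keep a state $(x,y,v)$ and use the directions
$$
D^x=\nabla_xf-\nabla^2_{xy}g\,v,\qquad D^y=\nabla_yg,\qquad D^v=\nabla^2_{yy}g\,v-\nabla_yf,
$$
evaluated at $(x,y)$. As in [15, 12], the step in $x$ is normalized. Below, $m^x,m^y,m^v$ are estimates of the three directions at the current state.

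> **Algorithm 1: Relative-accuracy Bilevel Optimization (RelBO)**
>
> 1. Set $\eta=c_0\tau$, $T_0=\lceil\Lambda\ln(1/\eta)\rceil$, $T=\lfloor32\Lambda\Delta/(\eta\epsilon)\rfloor$ and $(x,y,v)=(x_0,y_0,0)$.
> 2. Warm start: repeat $y\leftarrow y-m^y/\Lambda$ for $T_0$ steps, then $v\leftarrow v-m^v/\Lambda$ for $T_0$ steps.
> 3. For $t=0,\dots,T$:
>    - If $\|m^x\|\le(\epsilon+\tau\|v\|)/4$, return $x$.
>    - Set $(x,y,v)\leftarrow\big(x-\eta\,m^x/\|m^x\|,\ y-m^y/\Lambda,\ v-m^v/\Lambda\big)$.
> 4. Return $x$.

For $\mathsf O_1$ the estimates are exact. Otherwise each estimate is the *median* of $k$ copies built from separate fresh samples. The median is the copy around which the smallest ball contains more than half of the copies [16]. The copies are formed as follows.

- For $\mathsf O_3$, a copy averages $b=\lceil C\eta^{-2}\rceil$ sample directions.
- For $\mathsf O_5$, a copy averages $b=\lceil C\eta^{-4}\rceil$ sample directions. For $v\ne0$ the product $\mathcal H_Gv$ is replaced by $\frac{\|v\|}{\eta'}\big[\nabla G(x,y+\eta'v/\|v\|)-\nabla G(x,y)\big]$, with $\eta'=\eta/(2\Lambda)$.
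- For $\mathsf O_2$, a copy is restarted as for $\mathsf O_3$ at every warm-start step and whenever $\lceil1/\eta\rceil$ divides $t$. At other iterations we add to it the average, over $\lceil b\eta\rceil$ samples, of the change in the sample direction since the previous state [9].

### 4.2 Main Results

**Theorem 4.1.** *Suppose Assumptions 3.1–3.4 hold with $\alpha\le1$. Let $0<\tau\le\epsilon\le\min\{1,\Delta\}$ and $\delta\in(0,1)$. Take a small constant $c_0$ and $k=\lceil\log_2(3(2T_0+T+1)/\delta)\rceil$. Then RelBO makes $\widetilde O(\Delta\epsilon^{-1}\tau^{-p})$ calls to $\mathsf O_p$. With probability at least $1-\delta$, its output $x$ is $(\epsilon,\tau)$-stationary and satisfies $\Phi(x)\le\Phi(x_0)$ and $\|x-x_0\|\le32\Lambda\Delta/\epsilon$.*

To state the complexity, let $\mathcal G_\alpha(s)=(1+s)^{1/(1-\alpha)}$ for $\alpha<1$, and let $\mathcal G_1(s)=e^s$. With $\epsilon/0=\infty$, define the *effective gradient bound*
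$$
\mathsf M_a=\min\Big\{\mathcal G_\alpha(a\Delta/\epsilon),\ B^{1/(2-\alpha)},\ \epsilon/\tau\Big\}\ \ge1 .
$$

**Theorem 4.2.** *Let $\Lambda$ exceed an absolute constant, and let $\alpha\in[0,1]$. There are $c,C>0$ such that, for $\Delta\le1$, $0\le\tau\le\epsilon\le c\Delta$, $B\in[1,\infty]$ and $p\in\{1,2,3,5\}$,*
$$
c\,\frac{\Delta}{\epsilon}\Big(\frac{\mathsf M_c}{\epsilon}\Big)^p\ \le\ \mathsf N_p\ \le\ \widetilde O\Big(\frac{\Delta}{\epsilon}\Big(\frac{\mathsf M_C}{\epsilon}\Big)^p\Big).
$$

**Remark:** For $\alpha<1$ the two sides agree up to logarithms. The choice $\tau=0$, $B=\infty$ gives the columns $\alpha\le1$ of Table 1. Either $B=O(1)$ or $\tau=\epsilon$ restores the familiar rate $\epsilon^{-1-p}$. In the hard instances $f$ is noiseless, $g$ is globally smooth, and the noise is bounded almost surely. For $\alpha=0$, the function $f$ is globally smooth too.

These instances have large dimension. The next theorem shows that the exponential cost does not come from the dimension.

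**Theorem 4.3.** *Let $\alpha\ge1$, $\Lambda\ge12$, $\Delta\le1$ and $\epsilon\le c\Delta$. Consider randomized algorithms that receive exact jets and find an $\epsilon$-stationary point with probability at least $1/2$.*

*(i) Let $x=(t,u)\in\mathbb R^2$ and $g(x,y)=\frac12\|y-(t,t,u)\|^2$. Over functions $f$ satisfying Assumptions 3.1 and 3.3 with $B=\infty$, at least $\exp(c\Delta/\epsilon)$ calls are needed if $\alpha=1$. No finite number suffices if $\alpha>1$.*

*(ii) The bound $\exp(c\Delta/\epsilon)$ also holds for the following class, with $d_x=2$, $d_y=1$ and initial gap at most $\Delta$. The function $f$ is nonnegative, $C$-Lipschitz and $C$-smooth, and $\Phi(x_0)\le3$. The function $g$ is nonnegative and $1$-strongly convex in $y$, with $\nabla g(x_0,y_0)=0$ and $\|\nabla^2g\|+\|\nabla^3g\|\le C(1+\|\nabla g\|)$.*

**Remark:** The lower level in (i) belongs to the isotropic class of Option I in [12]. The hard $f$ depends on $y$ only, so (i) is also a lower bound for minimizing a relaxed smooth function on $\mathbb R^3$ under one linear constraint. Substituting $\kappa x$ for $x$ turns the bound into $\exp(c\kappa\Delta/\epsilon)$ when $\|\nabla^2_{xy}g\|$ has order $\kappa$.

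### 4.3 Proof Sketch

We state the five lemmas behind these theorems. All proofs are in the appendices.

#### 4.3.1 Tracking with Relative Errors

Call the estimates at a state *accurate* if
$$
\|m^x-D^x\|\le\eta\,\bar\omega(x),\qquad \|m^y-D^y\|\le\eta,\qquad \|m^v-D^v\|\le\eta\,\omega(x).
$$

**Lemma 4.4 (Tracking and descent).** *In the setting of Theorem 4.1, suppose that all earlier estimates were accurate. Then $\|y-y^*(x)\|\le1$ and $\|v\|\le2\omega(x)$. In the main loop, $\|y-y^*(x)\|\le C\eta$ and $\|v-v^*(x)\|\le C\eta\,\omega(x)$. If the current estimates are accurate too, a main-loop iteration either returns an $(\epsilon,\tau)$-stationary point or lowers $\Phi$ by at least $\eta\epsilon/(32\Lambda)$.*

**Lemma 4.5 (Estimation).** *With probability at least $1-\delta$, all estimates are accurate.*

**Remark:** Neither lemma needs a bound on $\omega$. Such a bound enters only when we convert the relative tolerance into an absolute one.

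#### 4.3.2 Amplifying a Hard Function

A slope of order $\epsilon$ forces every algorithm to travel a distance of order $\Delta/\epsilon$. Along this stretch, two terms of $f$ steepen as fast as Assumption 3.1 allows, while cancelling on the graph of $y^*$. Once their slopes reach $M$, a perturbation $h$ of $y^*$ appears in $\Phi$ as $Mh$.

**Lemma 4.6 (Amplifier).** *Let $\alpha\in[0,2]$, $M\ge1$ and $R=8+\int_0^M(1+s)^{-\alpha}ds$. There is a smooth $\psi:\mathbb R\to[0,M]$ with $\psi=M$ on $[-7,7]$, $\psi=0$ outside $(-R,R)$, and $|\psi'|\le(1+\psi)^\alpha$. If $\alpha\le1$, then $\int\psi\le18M^{2-\alpha}$. If $\alpha=1$, then $|\psi''|\le3(1+\psi)$.*

We amplify two functions. The first gives the tight rates. Let $\Sigma=\{\pm m^{-1/2}\}^m$.

**Lemma 4.7 (Chain).** *For $\theta\in\Sigma^J$ there are smooth functions $H$ and $P_\xi$ $(\xi\in\Sigma^J)$ on $\mathbb R^{mJ}$, with $P_\xi$ linear in $\xi$, that have the following properties. The constants $C$ and $c_H>0$ are absolute.*

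*(i) $-7J\le H\le0$, $\|\nabla H\|\le C\sqrt J$, $\|\nabla^2H\|\le C$, and $\|\nabla^iP_\xi\|\le C$ for $i=0,1,2$.*

*(ii) Let $\beta\in(0,1]$ and $m\ge C\ln(2J/\beta)$. Draw $\theta$ uniformly. Given $\theta$, draw i.i.d. samples $\xi^i\in\Sigma^J$ with independent coordinates and mean $\beta\theta$. Answer a call $(u,i)$ with the jets of $H-P_\theta$ and $P_{\xi^i}$ at $u$. If an algorithm makes fewer than $J/(1024\beta^2)$ calls, then with probability at least $0.9$ its output satisfies $\|\nabla H(u)+u/J\|\ge c_H$.*

The second lives in the plane. Let $V_0(t,u)=\sqrt{1+t^2}+\sqrt{1+u^2}$.

**Lemma 4.8 (Canyon).** *For every sufficiently large integer $N$ there is a random smooth $V_1:\mathbb R^2\to\mathbb R$ that vanishes for $|t|\ge6$ and satisfies $|V_1|\le C$ and $\|\nabla^iV_1\|\le CN^6$ for $i\le3$. If an algorithm sees fewer than $N$ jets of $V_1$, then with probability at least $0.9$ its output satisfies $\|\nabla(V_0+V_1)\|>1/3$.*

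## 5 Conclusion

The uniform bound on $\nabla_yf$ decides the complexity of bilevel optimization. Without it, the smooth rates worsen polynomially, relaxed smoothness costs exponentially many calls, and any higher growth exponent admits no finite bound. A constant lower bound on the upper-level loss, or a relative tolerance, restores the familiar rates. For $\alpha\le1$, RelBO is optimal in all these regimes in the sense of Theorem 4.2.

**Limitations.** We do not track the dependence on $\Lambda$, which includes the condition number. The bounds match up to logarithms and, in the exponential regime, up to the constant in the exponent. By Theorem 4.2, exponential hardness under Assumptions 3.1–3.3 with $\alpha=1$ requires an exponentially large $B$. Theorem 4.3(ii) has a constant $B$ but lies outside Assumption 3.2. We report no experiments.

## A Technical Lemmas

**Lemma A.1 (Median of martingales).** *Let $E^1,\dots,E^k$ be vector martingales in a common filtration, with $E^i_0=0$. Suppose that, given the past, the $k$ increments at time $t$ are independent and have second moments at most $\sigma_t^2$. Suppose the $\sigma_t$ are deterministic and $\sum_t\sigma_t^2\le\sigma^2$. Then with probability at least $1-2^{-k}$, the median of $E_t^1,\dots,E_t^k$ has norm at most $12\sigma$ for all $t$.*

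*Proof.* By conditional independence,
$$
Z_t=\prod_{i=1}^k\Big(1+\sigma^{-2}\|E_t^i\|^2+\sigma^{-2}\sum_{s>t}\sigma_s^2\Big)
$$
is a nonnegative supermartingale with $Z_0\le2^k$. If at least half of the $E^i_t$ have norm above $4\sigma$, then $Z_t\ge4^k$. By Ville's inequality, the probability that this ever happens is at most $2^{-k}$.

Otherwise more than half of the copies have norm at most $4\sigma$. The ball of radius $8\sigma$ around any one of them contains them all. So the ball that defines the median has radius at most $8\sigma$, and it contains one of these copies. ∎

For the constructions, fix a smooth step $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0<S'\le2$ on $(0,1)$. Put
$$
\vartheta(t)=S(2-|t|),\qquad \chi(t)=t\,\vartheta(t),\qquad \rho(r)=\int_0^r\vartheta .
$$
Thus $\vartheta=1$ on $[-1,1]$ and $\vartheta=0$ outside $(-2,2)$. Also $|\chi|\le2$. The function $\rho$ is the identity on $[0,1]$, takes values in $[1,2]$ on $[1,\infty)$, and is constant on $[2,\infty)$.

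*Proof of Lemma 4.6.* Let $I(s)=\int_0^s(1+r)^{-\alpha}dr$, $t_0=I(M)$ and $\sigma(t)=\int_{t-t_0}^tS$. Then $0\le\sigma'\le1$ and $|\sigma''|\le2$. Moreover $\sigma=0$ for $t\le0$, and $\sigma=t_0$ for $t\ge t_0+1$. Define
$$
\psi(t)=I^{-1}\big(\sigma(R-|t|)\big).
$$
The claims on the values of $\psi$ and on $\psi'$ follow. For $\alpha\le1$, the bound $\sigma(t)\le\min\{t,t_0\}$ on $t\ge0$ gives
$$
\int\psi\le2\int_0^Ms(1+s)^{-\alpha}ds+16M\le18M^{2-\alpha}.
$$
For $\alpha=1$ we have $1+\psi=e^{\sigma(R-|t|)}$, which gives the bound on $\psi''$. ∎

From now on we write $\varphi(t)=\int_{-\infty}^t\psi$.

## B Auxiliary Lemmas for Bilevel Optimization

In this section and the next, $\alpha\le1$ and $a=1/\Lambda$.

**Lemma B.1.** *There is $K=K(\Lambda)\ge1$ such that, for $\|x'-x\|\le1$,*
$$
|\omega(x')-\omega(x)|+\|v^*(x')-v^*(x)\|\le K\omega(x)\|x'-x\|,\qquad \|\nabla\Phi(x')-\nabla\Phi(x)\|\le K\bar\omega(x)\|x'-x\|. \tag{3}
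$$
*Moreover, at every state with $\|y-y^*\|\le1$ (we omit the argument $x$),*
$$
\begin{aligned}
\|y-aD^y-y^*\|&\le(1-a)\|y-y^*\|,\\
\|v-aD^v-v^*\|&\le(1-a)\|v-v^*\|+K\omega\|y-y^*\|,\\
\|D^x-\nabla\Phi\|&\le\Lambda\|v-v^*\|+K\bar\omega\|y-y^*\|.
\end{aligned} \tag{4}
$$

*Proof.* By the implicit function theorem, $y^*$ is $\Lambda$-Lipschitz, so $z^*$ is $2\Lambda$-Lipschitz. By (2),
$$
\|v^*\|\le\omega-1\le\Lambda\|v^*\|,\qquad 1+\|\nabla_xf(z^*)\|\le\Lambda\bar\omega. \tag{5}
$$
For either block $\bullet\in\{x,y\}$, Grönwall's inequality on a segment gives
$$
\|\nabla_\bullet f(z')-\nabla_\bullet f(z)\|\le\big(e^{\Lambda\|z'-z\|}-1\big)\big(1+\|\nabla_\bullet f(z)\|\big). \tag{6}
$$
Hence, from $z^*(x)$ to $z^*(x')$, the vector $\nabla_yf$ changes by at most $C\omega\|x'-x\|$, and $\nabla_xf$ by at most $C\bar\omega\|x'-x\|$. The matrices in (2) are bounded and Lipschitz on the graph of $y^*$. This proves (3).

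Next, $D^y=A(y-y^*)$ for an averaged Hessian $A$ with $I\preceq A\preceq\Lambda I$. Writing $[h]=h(z)-h(z^*)$, we also have
$$
\begin{aligned}
D^v&=\nabla^2_{yy}g(z)(v-v^*)+[\nabla^2_{yy}g]v^*-[\nabla_yf],\\
D^x-\nabla\Phi&=-\nabla^2_{xy}g(z)(v-v^*)-[\nabla^2_{xy}g]v^*+[\nabla_xf].
\end{aligned}
$$
Now (4) follows from (5), (6) and Assumption 3.2. ∎

**Lemma B.2.** *Let $\epsilon\le\Delta$, $\|x-x_0\|\le64\Lambda\Delta/\epsilon$ and $\Phi(x)\le\Phi(x_0)$. Then*
$$
\|\nabla_yf(z^*(x))\|\le\bar M:=\min\big\{\mathcal G_\alpha(C\Delta/\epsilon),\ 12\Lambda B^{1/(2-\alpha)}\big\}.
$$

*Proof.* Traverse the segment from $x_0$ to $x$ at unit speed. Then $|\omega'|\le2\Lambda^2\omega^\alpha$ almost everywhere, and $\omega(x_0)\le2$. Integration gives the first bound.

For the second, let $s=\|\nabla_yf(z^*(x))\|$, and assume $s\ge1$. Move $y$ from $y^*(x)$ in the direction $-\nabla_yf(z^*(x))$. While $\nabla_yf$ stays within $s/2$ of its initial value, its derivative has norm at most $3\Lambda s^\alpha$. So it stays there for a distance of at least $s^{1-\alpha}/(6\Lambda)$. Over this distance $f$ drops by at least $s^{2-\alpha}/(12\Lambda)$. The drop cannot exceed $\Phi(x)-\inf f\le B$. ∎

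## C Proofs of the Upper Bounds

### C.1 Proof of Lemma 4.4

Let $e_y=\|y-y^*(x)\|$ and $e_v=\|v-v^*(x)\|/\omega(x)$. Define
$$
C_1=1+\Lambda^2,\qquad C_2=2\Lambda(KC_1+K+1),\qquad C_3=1+KC_1+\Lambda C_2 .
$$
We take $c_0$ small in terms of these constants. Note that $\eta\le c_0$.

**Warm start.** Initially $e_y\le1$ and $e_v\le1$. By (4), each step of the first phase gives $e_y^+\le(1-a)e_y+a\eta$. So $e_y\le1$ throughout, and $e_y\le2\eta\le C_1\eta$ at the end. Each step of the second phase gives $e_v^+\le(1-a)e_v+aC_2\eta/2$. So $e_v\le1$ throughout, and $e_v\le C_2\eta$ at the end. By (5), $e_v\le1$ implies $\|v\|\le2\omega$.

**Tracking.** Suppose $e_y\le C_1\eta$ and $e_v\le C_2\eta$. An iteration moves $x$ by $\eta$. By (3) and (4),
$$
\begin{aligned}
e_y^+&\le\big((1-a)C_1+a+\Lambda\big)\eta=C_1\eta,\\
(1-K\eta)\,e_v^+&\le\big((1-a)C_2+KC_1+a+K\big)\eta\le(1-a/2)C_2\eta .
\end{aligned}
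$$
Since $K\eta\le a/2$, both bounds persist. Then (4) gives $\|m^x-\nabla\Phi\|\le C_3\eta\bar\omega$.

**Stopping and descent.** Let $\mathcal T=\epsilon+\tau(\omega-1)$ be the target tolerance. As $\tau\le\epsilon\le1$, we have
$$
\tau\omega\le\mathcal T,\qquad \eta\bar\omega\le c_0\big(\mathcal T+\|\nabla\Phi\|\big).
$$
By (5) and $e_v\le C_2\eta\le1/(2\Lambda)$, we also have $\mathcal T/(2\Lambda)\le\epsilon+\tau\|v\|\le2\mathcal T$.

If the algorithm stops, then $\|\nabla\Phi\|\le\mathcal T/2+c_0C_3(\mathcal T+\|\nabla\Phi\|)$. Hence $\|\nabla\Phi\|\le\mathcal T$.

Otherwise $\|m^x\|>\mathcal T/(8\Lambda)$. For $c_0C_3\le1/(32\Lambda)$ this forces $\|\nabla\Phi\|\ge\mathcal T/(16\Lambda)$, and so $\eta\bar\omega\le17\Lambda c_0\|\nabla\Phi\|$. By (3),
$$
\Phi(x^+)-\Phi(x)\le-\eta\|\nabla\Phi\|+2\eta\|m^x-\nabla\Phi\|+\tfrac K2\bar\omega\eta^2\le-\tfrac\eta2\|\nabla\Phi\|\le-\frac{\eta\epsilon}{32\Lambda}.\qquad∎
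$$

### C.2 Proof of Lemma 4.5

Fix one of the three directions, and let $w\in\{\bar\omega,1,\omega\}$ be its weight in the definition of accuracy. Freeze all error processes after termination or after the first inaccurate estimate. Then Lemma 4.4 applies whenever samples are drawn. In particular, all calls lie in $\mathcal N$ and $\|v\|\le2\omega$.

For $\mathsf O_3$, a copy is unbiased with variance at most $Cw^2/b$. For $\mathsf O_5$, the variance is at most $Cw^2/(b\eta^2)$, and all copies share a bias of norm at most $\Lambda\eta'w=\eta w/2$. In both cases we apply Lemma A.1 with a single time step, conditionally on the past. The estimate is inaccurate with probability at most $2^{-k}$. The same argument covers the warm start for $\mathsf O_2$.

It remains to treat a period between two restarts for $\mathsf O_2$. Within it $x$ moves by at most $1$. By (3), $w$ stays within a constant factor of its value $w_0$ at the restart. By Lemma 4.4 and (3), consecutive states differ by at most $C\eta$ in $z$ and by at most $C\eta\omega$ in $v$. The segment joining them lies in $\mathcal N$.

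Apply (6) to $F$ and Assumption 3.2 to $G$. Together with the variance bound on $\nabla F$, they show that the change in a sample direction has second moment at most $C\eta^2w_0^2$. The error of each copy is therefore a martingale, and the bounds on its conditional variances sum to at most
$$
\frac{Cw_0^2}{b}+\frac1\eta\cdot\frac{C\eta^2w_0^2}{b\eta}=\frac{2Cw_0^2}{b}.
$$
Apply Lemma A.1 conditionally on the history before the restart. If the constant in $b$ is large enough, the whole period is accurate except with probability $2^{-k}$.

A union bound over three directions and at most $2T_0+T+1$ steps or periods completes the proof. ∎

### C.3 Proof of Theorem 4.1 and of the upper bound in Theorem 4.2

Suppose all estimates are accurate. By Lemma 4.4, $T+1$ descent steps would lower $\Phi$ by more than $\Delta$. So the algorithm stops at an $(\epsilon,\tau)$-stationary point, after a descending path of length at most $T\eta\le32\Lambda\Delta/\epsilon$.

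For $p\in\{1,3,5\}$, each step costs $O(k\eta^{1-p})$ calls. For $p=2$, each warm-start step and each of the $O(\Delta/\epsilon)$ periods costs $O(k\eta^{-2})$ calls. This proves Theorem 4.1.

For Theorem 4.2, run RelBO with the tolerances $\epsilon/2$ and $\tau'=\frac12\max\{\tau,\epsilon/\bar M\}$. By Lemma B.2, the output satisfies
$$
\|\nabla\Phi\|\le\epsilon/2+\tau'\|\nabla_yf\|\le\epsilon+\tau\|\nabla_yf\| .
$$
Since $1/\tau'\le24\Lambda\mathsf M_C/\epsilon$, the bound follows. ∎

## D Proof of the Lower Bound in Theorem 4.2

Notation in Appendices D and E is independent of that in the algorithm.

### D.1 Proof of Lemma 4.7

**Construction.** Write $u=(u_1,\dots,u_J)$ with $u_j\in\mathbb R^m$. Define
$$
\pi(u_j)=\rho(\|u_j\|)\frac{u_j}{\|u_j\|},\qquad s_j=\langle\theta_j,\pi(u_j)\rangle\in[-2,2],\qquad s_0\equiv1,
$$
with $\pi(0)=0$. Let $\Gamma(s)=S(8s-2)$ and $\Gamma_1(s)=S(8s-1)$. To handle distant points, put
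$$
q(r)=S\big((r-1)/4\big),\qquad \zeta(r)=\int_0^rS(s-2)\,ds,\qquad Q(u)=\Big(1+\sum_j\zeta(\|u_j\|)^2\Big)^{1/2}.
$$
Now set
$$
\begin{aligned}
H&=-\sum_{j=1}^J\Gamma(s_{j-1})(2+s_j)+\sum_{j=1}^Jq(\|u_j\|)+J\rho(Q/J)-3J,\\
P_\xi&=-\sum_{j=1}^JW_j\,\langle\xi_j,\pi(u_j)\rangle,\qquad W_j=\Gamma(s_{j-1})\,S\Big(1-\sum_{l\ge j}\Gamma_1(s_l)^2\Big).
\end{aligned}
$$

**Step 1: derivative bounds.** The range of $H$ is immediate. Each $s_j$ depends on one block, and its gradient and Hessian are bounded independently of $m$. So the first two sums in $H$ have bounded block gradients and a block tridiagonal Hessian with bounded blocks. Also $\|\nabla Q\|\le1$, $Q\ge1$, and $\nabla^2(Q^2)$ is block diagonal and bounded. Hence $\|\nabla^2Q\|\le C$, and the bounds on $H$ follow.

If $j\ge2$ and $W_j\ne0$, then $s_{j-1}>1/4$. So $\Gamma_1(s_{j-1})=1$, and $W_i=0$ for all $i<j$. Thus at most one $W_j$ is nonzero at any point. The others vanish there with all their derivatives, because $S$ is flat at its zeros.

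Where $W_j\ne0$, the sum $U=\sum_{l\ge j}\Gamma_1(s_l)^2$ is below $1$. It satisfies $\|\nabla U\|\le C\sqrt U$ and has a bounded block diagonal Hessian. This proves (i).

**Step 2: if $s_J<1/8$, then $\|\nabla H(u)+u/J\|\ge c_H$.** In each block, all terms of $H+\|u\|^2/(2J)$ other than the first sum contribute a nonnegative multiple of $u_j$ to the gradient. The first sum has zero radial derivative in block $j$ when $\|u_j\|\ge2$. There are three cases.

*(a) Some $\|u_j\|$ lies in $[2,4]$.* The radial derivative in that block is at least $\min_{[2,4]}q'>0$.

*(b) No block norm lies in $[2,4]$, and some exceeds $4$.* Then $Q^2\ge2$. In each block of norm above $4$, the radial derivative is at least
$$
\rho'(Q/J)\,\frac{\zeta(\|u_j\|)}{Q}+\frac{\|u_j\|}{J}\ \ge\ \frac{\zeta(\|u_j\|)}{Q}.
$$
The first term gives this inequality if $Q\le J$, and the second gives it if $Q>J$. The squared gradient norm is therefore at least $(Q^2-1)/Q^2\ge1/2$.

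*(c) All block norms are below $2$.* Let $j\ge1$ be the first index with $s_j<3/8$. Then $\Gamma(s_{j-1})=1$, so the derivative of the first sum in $s_j$ equals $-a$ for some $a\ge1$.

If $\|u_j\|\le1$, the block gradient is $-a\theta_j+u_j/J$. Its inner product with $-\theta_j$ is at least $5/8$.

Otherwise put $r=\|u_j\|\in(1,2)$, $e=u_j/r$ and $\gamma=\langle\theta_j,e\rangle$, so that $\gamma<3/8$. Then
$$
\nabla s_j=\rho'(r)\gamma\,e+\frac{\rho(r)}r(\theta_j-\gamma e).
$$
If $\gamma\ge-1/2$, the tangential part of the block gradient has norm at least $\sqrt3/4$. If $\gamma<-1/2$, its radial part is at least $\rho'(r)/2+q'(r)$, which has a positive minimum on $[1,2]$.

**Step 3: locality.** Suppose $s_l(u)<1/8$ for all $l\ge j$. Near $u$ we then have $\Gamma(s_l)=\Gamma_1(s_l)=0$ for $l\ge j$. Hence $W_j=\Gamma(s_{j-1})$ and $W_l=0$ for $l>j$, and the terms containing $s_j$ cancel in $H-P_\theta$. So near $u$, both $H-P_\theta$ and $P_\xi$ are given by formulas that involve only $\theta_1,\dots,\theta_{j-1}$ and $\xi_1,\dots,\xi_j$. Call these the *level-$j$ formulas*.

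**Step 4: information.** Let $n=1+\lf100 1/(1024\beta^2)\rfloor$, that is, one plus the integer part of $1/(1024\beta^2)$. Pad the algorithm so that its output is call number $nJ$. Split the calls into $J$ consecutive stages of $n$ calls. In the *ideal run*, calls in stage $j$ are answered by the level-$j$ formulas. A call in stage $j$ is *bad* if $s_l\ge1/8$ for some $l\ge j$. If the ideal run has no bad call, then by Step 3 it coincides with the real run, and Step 2 applies to the output.

Fix $l$ and an ideal call in a stage $j\le l$. Given $\theta_l$, the vectors $\xi_l^1,\xi_l^2,\dots$ are i.i.d., so we may label them in order of first use. The call is then a function of the first $n-1$ of them and of variables that are independent of these vectors and of $\theta_l$.

Let $\mathbb Q$ be the law under which these $n-1$ vectors are uniform and independent of $\theta_l$. Since $\|\pi\|\le2$, Hoeffding's inequality gives $\mathbb Q(s_l\ge1/8)\le e^{-m/512}$. The likelihood ratio of the true law has second moment
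$$
(1+\beta^2)^{m(n-1)}\le e^{m/1024}
$$
under $\mathbb Q$. By Cauchy–Schwarz, $\Pr(s_l\ge1/8)\le e^{-m/2048}$. The probability of any bad call is at most $nJ^2e^{-m/2048}\le0.1$. ∎

### D.2 The bilevel instance

**Parameters.** Apply Lemma 4.6 with $M=\mathsf M_c$. Let $c_1=1/36$, and let $c_2\le1$ be a small absolute constant. Put
$$
A=\frac{3\epsilon}{c_H},\qquad \lambda=\frac{A}{c_1M},\qquad \nu=\frac{\lambda}{c_2}=\Theta\Big(\frac\epsilon M\Big).
$$
Choose a length scale $r$ and a bias $\beta$ according to the oracle:

| Oracle | $\mathsf O_1$ | $\mathsf O_2$ | $\mathsf O_3$ | $\mathsf O_5$ |
|---|---|---|---|---|
| $(r,\beta)$ | $(\nu,1)$ | $(1,\nu)$ | $(\nu,\nu)$ | $(\nu,\nu^2)$ |

In each case $r\beta^2=\nu^p$. Let $J=\lfloor c_1c_2\Delta/(Ar)\rfloor$. For $\epsilon\le c\Delta$ with $c$ small, we have $\nu\le1$, $J\ge1$ and $A/(rJ)\le1$. Since $\Delta\le1\le M$ and $r\ge\nu$,
$$
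\lambda rJ\le c_2,\qquad \lambda/r\le c_2,\qquad\text{and hence}\qquad \lambda\sqrt J\le c_2. \tag{7}
$$

**Construction.** Let $x=(t,u)\in\mathbb R\times\mathbb R^{mJ}$ and $y\in\mathbb R^2$. Define
$$
\bar h(x)=\lambda r\,\vartheta(t)\,(H-P_\theta)(u/r),\qquad h_\xi(x)=\beta^{-1}\lambda r\,\vartheta(t)\,P_\xi(u/r),
$$
and
$$
\begin{aligned}
F=f&=3\epsilon\sqrt{1+t^2}+\frac{A}{2rJ}\|u\|^2+c_1\big[\varphi(y_1+y_2)-\varphi(y_2)\big],\\
G&=\tfrac12(y_2-t)^2+y_1^2-2\chi(y_1)\,\bar h(x)-2K_\xi,\qquad K_\xi=r\,\chi\Big(\frac{y_1-\bar h(x)}r\Big)h_\xi(x).
\end{aligned}
$$
The function $g=\mathbb EG$ is obtained by replacing $h_\xi$ with $h=\lambda r\vartheta(t)P_\theta(u/r)$. For $\beta=1$ we have $\xi=\theta$, so the oracle is exact. Start at $x_0=(-R,0)$ and $y_0=(0,-R)$.

**The lower level and the oracles.** By Lemma 4.7(i) and (7), $\|\nabla^i\bar h\|\le Cc_2$ for $i=0,1,2$. As $r\le1$, also $\|\nabla^ih_\xi\|\le C\lambda r^{1-i}/\beta$. For $i\le2$, the $i$-th derivatives of $\chi((y_1-\bar h)/r)$ and of $\chi'((y_1-\bar h)/r)$ have norm at most $Cr^{-i}$. The product rule gives
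$$
\|\nabla K_\xi\|\le\frac{C\lambda r}\beta,\qquad \|\nabla^2K_\xi\|\le\frac{C\lambda}\beta,\qquad \|\nabla^2\partial_{y_1}K_\xi\|\le\frac{C\lambda}{r\beta}. \tag{8}
$$
All these constants are absolute. The same bounds hold for $\mathbb EK_\xi$ with $\beta$ replaced by $1$, and they are then at most $Cc_2$.

So for small $c_2$, the matrix $\nabla^2_{yy}g$ is diagonal with entries in $[1,3]$, the Hessian $\nabla^2g$ is bounded, and $\mathcal H_g$ is Lipschitz everywhere. This verifies Assumption 3.2. For the stochastic oracles:

- For $\mathsf O_5$, the first bound in (8) is at most $Cc_2$, so the gradient noise is bounded.
- For $\mathsf O_3$, the first two bounds are at most $Cc_2$, so the Hessian noise is bounded too.
- For $\mathsf O_2$, all three are at most $Cc_2$, so every sample also satisfies Assumption 3.2.

Finally, $|\bar h+h|\le1$ and $|h|\le r$. Hence
$$
\partial_{y_1}g=2y_1-2\chi'(y_1)\,\bar h-2\chi'\big((y_1-\bar h)/r\big)\,h
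$$
vanishes at $y_1=\bar h+h$. Therefore $y^*(x)=\big(\lambda r\,\vartheta(t)H(u/r),\ t\big)$.

**The upper level.** The part of $f$ in $x$ is $1$-smooth, and $\nabla^2_{xy}f=0$. We have
$$
\nabla_yf=c_1\big(\psi(y_1+y_2),\ \psi(y_1+y_2)-\psi(y_2)\big).
$$
So both $c_1\psi(y_1+y_2)$ and $c_1\psi(y_2)$ are at most $2\|\nabla_yf\|$. With $|\psi'|\le(1+\psi)^\alpha$ and $\alpha\le1$, this gives $\|\nabla^2_{yy}f\|\le6(1+\|\nabla_yf\|)^\alpha$. Thus Assumption 3.1 holds.

The coordinate $y_1^*$ lies in $[-1,1]$ and vanishes unless $|t|<2$. Hence $\varphi(t+y_1^*)-\varphi(t)=My_1^*$, and
$$
\Phi(t,u)=3\epsilon\sqrt{1+t^2}+Ar\Big[\vartheta(t)H(u/r)+\frac{\|u/r\|^2}{2J}\Big]. \tag{9}
$$

**The starting point.** We have $y_0=y^*(x_0)$ and $\nabla_yf(x_0,y_0)=0$. The bound $M\le\mathcal G_\alpha(c\Delta/\epsilon)$ gives $R\le C(1+c\Delta/\epsilon)$, with $C$ depending only on $\alpha$. So $\Phi(x_0)\le\Delta/2$ for small $c$. Also
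$$
\inf\Phi\ge-7ArJ\ge-\Delta/2,\qquad \inf f\ge-18c_1M^{2-\alpha}\ge-B/2 .
$$
This verifies Assumption 3.3.

**Conclusion.** Since $\|\nabla_yf\|\le M\le\epsilon/\tau$, an $(\epsilon,\tau)$-stationary point has $\|\nabla\Phi\|\le2\epsilon$.

Because $H\le0$, the term $\vartheta'(t)H$ is zero or has the sign of $t$. So for $|t|\ge1$, (9) gives $|\partial_t\Phi|\ge3\epsilon/\sqrt2>2\epsilon$. For $|t|\le1$ and $u'=u/r$, we have
$$
\nabla_u\Phi=A\big(\nabla H(u')+u'/J\big).
$$
Thus a successful algorithm finds $u'$ with $\|\nabla H(u')+u'/J\|<c_H$.

The function $f$ does not depend on $\theta$, and each jet of $G$ is determined by one call in Lemma 4.7(ii). Consequently, an algorithm with fewer than
$$
\frac{J}{1024\beta^2}=\Theta\Big(\frac{\Delta}{\epsilon\,r\beta^2}\Big)=\Theta\Big(\frac\Delta\epsilon\Big(\frac M\epsilon\Big)^p\Big)
$$
calls succeeds with probability at most $0.1$ for some $\theta$. ∎

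## E Proof of Theorem 4.3

### E.1 Proof of Lemma 4.8

**Construction.** Let $\ell=1/(20N)$ and $w=\ell/(80N)$. Set $\gamma_0=0$, and draw $\gamma_1,\dots,\gamma_N$ independently and uniformly from $[0,\ell]$. The curve
$$
\gamma(t)=\sum_{j=1}^N(\gamma_j-\gamma_{j-1})\,S\big(N(t-2)-j+1\big)
$$
vanishes for $t\le2$, is constant for $t\ge3$, and satisfies $|\gamma'|\le1/10$.

Fix a smooth $b\ge0$ supported in $[-2,5]$, nondecreasing on $(-\infty,3]$, with $b'=2$ on $[-1,3]$. Define
$$
V_1(t,u)=-\vartheta(t/3)\Big[\sqrt{1+u^2}-\sqrt{w^2+u^2}\Big]-b(t)\,\vartheta\Big(\frac{u-\gamma(t)}w\Big).
$$
The bracket lies in $[0,1]$, so $V_1$ is bounded, and it vanishes for $|t|\ge6$. Since $|\gamma''|\le CN$ and $|\gamma'''|\le CN^2$, its first three derivatives are at most $Cw^{-3}\le CN^6$.

**Large gradients.** Let $V=V_0+V_1$, and call the set $\{|u-\gamma(t)|\le2w\}$ the *canyon*. We claim that $\|\nabla V\|>1/3$ except at points of the canyon with $t>3$.

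- Let $t\le-1$. Then $\partial_tV_1\le0$, so $\partial_tV\le-1/\sqrt2$.
- Let $|t|\le1$. Then $V=\sqrt{1+t^2}+\sqrt{w^2+u^2}-b(t)\vartheta(u/w)$. If $|u|\le w$, then $\partial_tV\le-1$. If $|u|\ge w$, both terms that depend on $u$ are nondecreasing in $|u|$, so $|\partial_uV|\ge1/\sqrt2$.
- Let $1\le t\le3$, and put $v=(u-\gamma(t))/w$. Then
$$
(\partial_t+\gamma'\partial_u)V=\frac t{\sqrt{1+t^2}}+\frac{\gamma'u}{\sqrt{w^2+u^2}}-2\vartheta(v),
$$
and the first two terms sum to a number in $[0.6,1.1]$. If $\vartheta(v)\notin(0.1,0.9)$, this gives $\|\nabla V\|\ge0.4/\sqrt{1.01}>1/3$. Otherwise $|\vartheta'(v)|\ge c$. As $b\ge4$ here, $|\partial_uV|\ge4c/w-1\ge1$ for large $N$.
- Let $t\ge3$, outside the canyon. Then $\partial_tV_1\ge0$, so $\partial_tV\ge1/\sqrt2$.

**Information.** Pad the algorithm so that its output is call number $N$. In the ideal run, answer call $j$ at $(t,u)$ truthfully if $t<2+j/N$. Otherwise answer it with the second term of $V_1$ deleted. Either answer depends only on $\gamma_1,\dots,\gamma_j$. So call $j$ is independent of $\gamma_j,\dots,\gamma_N$.

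For $t\ge2+j/N$, the value $\gamma(t)$ is a convex combination of at most two of these variables, one of which has weight at least $1/2$. The probability that call $j$ has such a $t$ and lies in the canyon is therefore at most $8w/\ell=1/(10N)$. With probability at least $0.9$, this never happens. Then the ideal and real runs coincide, and the output is not a point of the canyon with $t>3$. ∎

### E.2 The two instances

The classes grow with $\alpha$, so we may assume $\alpha\le2$. If $\alpha=1$, take $M=\exp(\Delta/(6\epsilon))$ in Lemma 4.6. Then $R\le\Delta/(6\epsilon)+9$. If $\alpha>1$, take $M$ arbitrarily large. Then $R\le8+1/(\alpha-1)$, whatever $M$ is.

Let $\Phi_0=3\epsilon V_0$, $\Phi_1=3\epsilon V_1$ and $\Phi=\Phi_0+\Phi_1$. Choose $N=\lfloor c'M^{1/6}\rfloor$, with an absolute $c'$ so small that $\|\nabla^i\Phi_1\|\le M/8$ for $i\le3$. Start at $x_0=(-R,0)$. For $\epsilon\le c\Delta$,
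$$
\Phi(x_0)-\inf\Phi\le3\epsilon(R+C)\le\Delta .
$$
By Lemma 4.8, finding an $\epsilon$-stationary point of $\Phi$ takes at least $N$ jets. It remains to realize $\Phi$ as a hyperobjective in such a way that each call is determined by one jet of $V_1$.

**Part (i).** Let $y_0=y^*(x_0)$ and
$$
f(y)=\varphi(y_1)-\varphi(y_2)+\Phi(y_2,y_3).
$$
Since $y^*(t,u)=(t,t,u)$, the hyperobjective is $\Phi$.

We have $\psi=M$ on the support of $\Phi_1$. So both $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are at most $1+\psi(t)/8$. Hence
$$
\partial_1f=\psi(y_1),\qquad |\partial_2f|\ge\tfrac78\psi(y_2)-1 .
$$
It follows that $1+\psi(y_i)\le3(1+\|\nabla f\|)$ for $i=1,2$. Therefore
$$
\|\nabla^2f\|\le3^\alpha(1+\|\nabla f\|)^\alpha+3(1+\|\nabla f\|)\le12(1+\|\nabla f\|)^\alpha .
$$
Also $\|\nabla f(y_0)\|\le1$, because $\psi(-R)=0$. So Assumptions 3.1 and 3.3 hold. For $\alpha=1$ we have $N\ge\exp(c\Delta/\epsilon)$, and for $\alpha>1$ the number $N$ is arbitrarily large.

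**Part (ii).** Take $\alpha=1$, $y\in\mathbb R$, $y_0=0$, and
$$
f=\Phi_0(x)+\chi(y)+2,\qquad g=1+\varphi(t)+y^2-2\chi(y)\Phi_1(x).
$$
The function $f$ is nonnegative, Lipschitz and smooth. Since $|\Phi_1|\le C\epsilon$, the function $g$ is nonnegative and $1$-strongly convex in $y$, and $y^*(x)=\Phi_1(x)$. The hyperobjective is $\Phi+2$, which is at most $3$ at $x_0$. Also $\nabla g(x_0,0)=0$.

For $|t|\le6$ we have $\partial_tg\ge M-4\cdot M/8=\psi(t)/2$. For $|t|\ge6$ we have $\partial_tg=\psi(t)$. By Lemma 4.6 and the bounds on $\Phi_1$,
$$
\|\nabla^2g\|+\|\nabla^3g\|\le C(1+\psi(t))\le2C(1+\|\nabla g\|).\qquad∎
$$
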